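# Optimal Smoothing of Every Order for the Max Function of Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constraint of a semi-infinite program is commonly smoothed by a log-sum-exp over $N$ grid points, whose error constant $\ln N$ grows with the grid. We ask how smooth a uniform approximation of the maximum can be when the data are Lipschitz functions on a compact metric index set $V$ and smoothness is measured in the Lipschitz seminorm. We determine the best constant, up to factors independent of $V$, in terms of Talagrand's functionals. With $p=s/(s-1)$, it is $\gamma_{p,1}(V)$ for a bounded derivative of integer order $s\ge2$, $\gamma_{p,p}(V)$ for Hölder–Zygmund smoothness of real order $s>1$, and $\gamma_{1,1}(V)$ for analytic smoothing. A nested log-sum-exp attains all three. As an application, we obtain a regular smoothing function for semi-infinite programs on a box whose error and derivative bounds do not depend on the grid.

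**Keywords:** Regular smoothing function, Semi-infinite programming, Log-sum-exp, Higher order smoothness, Generic chaining

**AMS Classification** 90C34 65K05 41A44

## 1. Introduction

This paper concerns the max function

$$F(x)=\max_{v\in V}g(x,v),\qquad x\in R^n, \tag{1}$$

where $(V,d)$ is a compact metric space. The constraints of a semi-infinite programming (SIP) problem take the form $F(x)\le0$.

Yu, Liu and Kong [17] solve the KKT system of an SIP by a smoothing spectral projected gradient method. They replace $V$ by a grid $v_1,\dots,v_N$ and smooth the resulting maximum $G_N(x)$ by

$$t\ln\sum_{i=1}^N e^{g(x,v_i)/t}. \tag{2}$$

In their terminology, a smoothing function is *regular* if its error is at most $Ct$. For (2) one has $C=\ln N$, so regularity deteriorates as the grid is refined. Replacing the sum by an integral leads to errors of order $t\ln(1/t)$; see for example [16].

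The constant $C$ alone can be changed by rescaling $t$. What matters is the size of the derivatives at a given error. Second derivatives control gradient methods [2, 10], while higher order methods need bounds on further derivatives [4]. It is therefore natural to ask which index sets allow a regular smoothing of a prescribed order, and what takes the place of $\ln N$.

For $N$ unrelated functions much is known. Bentkus [3] studied smooth approximations of the maximum norm, where the factor $(\ln N)^{k-1}$ appears in the $k$th derivative. At order two, (2) is optimal up to a constant factor [7, 11]. These results do not use the fact that $g(x,\cdot)$ varies little between nearby indices. Hierarchical entropies and exponential weights do use it in learning theory [1, 5], but their analysis concerns order two.

We write smoothing functions as $G(t,x)=tS(g(x,\cdot)/t)$, where $S$ approximates the maximum on the Lipschitz functions on $V$. Let $\varepsilon$ be the uniform error, put $p=s/(s-1)$, and measure directions in the Lipschitz seminorm. Up to factors independent of $V$, we prove the following.

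- For an integer $s\ge2$, the least bound on the derivative of order $s$ is $\gamma_{p,1}(V)^s/\varepsilon^{s-1}$.
- For a real $s>1$, the least Hölder–Zygmund constant of order $s$ is $\gamma_{p,p}(V)^s/\varepsilon^{s-1}$.
- The widest complex tube on which an analytic approximation keeps the error $\varepsilon$ has width $\varepsilon/\gamma_{1,1}(V)$.

Thus bounded derivatives and Hölder–Zygmund smoothness obey different laws. The lower bounds do not assume convexity. They even hold for arbitrary smoothings of suitable linear problems (1), when $x$ carries the maximum norm and $n$ may depend on $V$.

The lower bound for second derivatives is essentially the known relation between $\gamma_{2,1}$ and the type 2 constant of the embedding of Lipschitz functions into $C(V)$ [8, Chapter 12]. Our contribution lies in the orders $s\ge3$, the Hölder–Zygmund scale and the analytic case. We have found no earlier characterization of these.

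Section 2 gives the definitions and the smoothing algorithm. Section 3 proves its optimality. Section 4 applies the results to SIP problems, and Section 5 closes with some remarks.

## 2. Preliminaries and Algorithm

Throughout, $V$ has at least two points, $\Delta(A)$ is the diameter of $A\subset V$, and $D=\Delta(V)$. The letter $c$ denotes positive constants that depend only on the orders and exponents under discussion, and in Lemma 2.2 also on $\theta$. We use the finite differences

$$\delta_h^mS(f)=\sum_{l=0}^m(-1)^{m-l}\binom ml S(f+lh).$$

**Definition 2.1** Let $X$ be a real vector space with a seminorm $|\cdot|$, and let $F:X\to R$.

(i) Let $1<s\le m$ with $m$ an integer. A function $S:X\to R$, continuous on finite dimensional subspaces, is an *$(s,m)$-smoothing* of $F$ with constants $C,L>0$ if

$$|S(f)-F(f)|\le C,\qquad |\delta_h^mS(f)|\le L|h|^s\qquad(f,h\in X).$$

We denote by $\sigma_{s,m}(F)$ the infimum of $C^{1-1/s}L^{1/s}$.

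(ii) A function $S$ on the tube $\{f+\mathrm ih:|h|<1\}$, holomorphic on its finite dimensional sections, is an *analytic smoothing* with constant $C$ if $|\mathrm{Re}\,S(f+\mathrm ih)-F(f)|\le C$ on the tube. We denote by $\sigma_{an}(F)$ the infimum of $C$.

An empty infimum is $+\infty$. For smooth $S$, the case $m=s$ says that the derivative of order $s$ is bounded by $L$ in unit directions. The case $m>s$ is the usual Hölder–Zygmund condition.

If $F$ is positively homogeneous, then $tS(\cdot/t)$ has constants $Ct$ and $Lt^{1-s}$. Hence the best $L$ at error $\varepsilon$ is $\sigma_{s,m}(F)^s/\varepsilon^{s-1}$. Likewise the best tube width is $\varepsilon/\sigma_{an}(F)$.

We apply the definition to two kinds of functions. The first is $M(f)=\max_Vf$ on the Lipschitz functions on $V$, with the Lipschitz seminorm $|f|_d$. For the second, let $\mathcal L$ be the set of maps $a:V\to R^n$, with $n$ arbitrary, such that $\|a(v)-a(v')\|_1\le d(v,v')$. Put

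$$F_a(x)=\max_{v\in V}\langle a(v),x\rangle\quad\text{on }(R^n,\|\cdot\|_\infty).$$

Since $|\langle a(\cdot),x\rangle|_d\le\|x\|_\infty$, each quantity $\sigma$ of Definition 2.1 satisfies

$$\sigma(F_a)\le\sigma(M). \tag{3}$$

**Definition 2.2** (Talagrand [15]) A sequence of successively finer partitions $\mathcal A_i$ of $V$ is *admissible* if $\mathcal A_0=\{V\}$ and $\mathcal A_i$ has at most $2^{2^i}$ cells. Let $A_i(v)$ be the cell containing $v$. Then

$$\gamma_{\alpha,\beta}(V)=\inf\ \sup_{v\in V}\Big(\sum_{i\ge0}\big(2^{i/\alpha}\Delta(A_i(v))\big)^\beta\Big)^{1/\beta},$$

where the infimum is over admissible sequences. Note that $\gamma_{\alpha,\beta}(V)\ge D$.

The recursion below is that of the nested logit model [9]. Temperatures that follow the scale of a hierarchy appear in [1, 5]. We regard cells on different levels as different, and we call the cells of the next level contained in $A$ the children of $A$.

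**Algorithm 2.1**

Step 0. Take a finite set $W\subset V$ and successively finer partitions $\mathcal P_0=\{W\},\dots,\mathcal P_J$, the last consisting of singletons. Choose $\theta\ge1$. Choose numbers $\rho_A>0$ with $\rho_A\ge\Delta(A)$ and $\rho_B\le\rho_A$ for each child $B$ of $A$. Choose weights $\mu_B>0$ whose sum over the children of any cell is at most $1$.

Step 1. On level $J$, set $S_{\{v\}}=f(v)$.

Step 2. For $j=J-1,\dots,0$ and $A\in\mathcal P_j$, set $\tau_A=\rho_A\theta^{-j}$ and

$$S_A=\tau_A\ln\sum_{B\text{ child of }A}\mu_Be^{S_B/\tau_A}. \tag{4}$$

Step 3. Return $S(f)=S_W$.

We write $\rho_j(v),\tau_j(v),\mu_j(v)$ for the parameters of the cell of level $j$ containing $v$. Each operation (4) is monotone and commutes with adding a constant. It is therefore 1-Lipschitz in the maximum norm.

**Lemma 2.1** Put $E=\max_{v\in W}\sum_{j<J}\tau_j(v)\ln(1/\mu_{j+1}(v))$. Then

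$$0\le\max_Wf-S(f)\le E.$$

If $\theta=1$, then $S$ extends holomorphically to $|h|_d<1$. The extension satisfies $\min_Wh\le\mathrm{Im}\,S(f+\mathrm ih)\le\max_Wh$ and

$$0\le\max_Wf-\mathrm{Re}\,S(f+\mathrm ih)\le E+\max_{v\in W}\sum_{j<J}\rho_j(v).$$

**Proof.** By (4), $S_A\le\max_BS_B$, and $S_A\ge S_B-\tau_A\ln(1/\mu_B)$ for each child $B$. This gives the first assertion.

Let $\theta=1$. Fix $v_A\in A$, put $z_A=(f+\mathrm ih)(v_A)$, and rewrite (4) with the principal logarithm as

$$S_A=z_A+\tau_A\ln\sum_B\mu_Be^{(S_B-z_A)/\tau_A}.$$

Assume inductively that $\mathrm{Im}\,S_B\in[\min_Bh,\max_Bh]$. The arguments of the summands then lie in

$$\tau_A^{-1}\big[\min_Ah-h(v_A),\ \max_Ah-h(v_A)\big]\subset(-1,1).$$

The sum lies in the same sector, so $S_A$ is holomorphic and $\mathrm{Im}\,S_A\in[\min_Ah,\max_Ah]$. The modulus of the sum is between $\cos1$ and $1$ times the sum of the moduli. Since $\cos1>1/e$, the two inequalities at the start of the proof hold for real parts, with an additional loss of at most $\tau_A=\rho_A$ in the second. ∎

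The next estimate is the basis of the upper bounds. Its constant does not depend on the depth, and all levels are summed along a single branch.

**Lemma 2.2** Let $\theta>1$, $m\ge2$, $|h|_d\le1$ and $0\le K\le J$. For $B\in\mathcal P_K$, let $y_B(\lambda)$ be an affine function with slope in $[\min_Bh,\max_Bh]$. Define $y_A(\lambda)$ on the levels $j<K$ by the recursion (4). Then

$$|y_W^{(m)}(\lambda)|\le c\max_{v\in W}\sum_{j<K}\rho_j(v)\theta^{j(m-1)}.$$

**Proof.** Fix $\lambda$. Give the child $B$ of $A$ the probability $\mu_Be^{(y_B-y_A)/\tau_A}$. This defines a random descent from $A$ to level $K$, with expectation $\mathbb E_A$. Let $\rho_i$ be the value of $\rho$ at the cell visited on level $i$. For $A\in\mathcal P_j$ put

$$U_q(A)=\mathbb E_A\sum_{i=j}^{K-1}\rho_i\theta^{iq}.$$

We prove by induction on $m\ge2$ that $|y_A^{(m)}|\le cU_{m-1}(A)$ for every $A$. This implies the lemma.

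Since $y_A'=\mathbb E_Ay_B'$, the slope $y_A'$ lies in $[\min_Ah,\max_Ah]$, an interval of length at most $\rho_A$. The higher derivatives of log-sum-exp are joint cumulants. By the Faà di Bruno formula, $y_A^{(m)}-\mathbb E_Ay_B^{(m)}$ is a sum of at most $c$ terms

$$\tau_A^{1-r}\,\mathrm{cum}\big(y_B^{(1+q_1)},\dots,y_B^{(1+q_r)}\big), \tag{5}$$

where $2\le r\le m$, $q_l\ge0$ and $\sum_lq_l=q:=m-r$.

We use the following inequality for numbers $b_i\in[0,1]$ and $1\le q'\le q$:

$$\sum_ib_i\theta^{iq'}\le c\Big(\sum_ib_i\theta^{iq}\Big)^{q'/q}. \tag{6}$$

To see it, let $Z$ be the sum on the right. The terms on the left with $\theta^{iq}\le Z$ are bounded by a geometric series with sum at most $cZ^{q'/q}$. The remaining terms sum to at most $Z\cdot Z^{(q'-q)/q}$.

If $q_l\ge1$, then $2\le1+q_l<m$. The induction hypothesis, Jensen's inequality and (6) with $b_i=\rho_i/\rho_A$ give

$$\|y_B^{(1+q_l)}\|_{L^{q/q_l}}\le c\rho_A\big(U_q(A)/\rho_A\big)^{q_l/q}.$$

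If $q_l=0$, subtract $\min_Ah$ from that argument. The cumulant is unchanged, and the argument is now bounded by $\rho_A$.

A cumulant is a fixed linear combination of products of mixed moments. Hölder's inequality therefore bounds the cumulant in (5) by $c\rho_A^{r-1}U_q(A)$. This also holds for $q=0$, because $\rho_A\le U_0(A)$. Only that case occurs when $m=2$, which starts the induction. Consequently

$$|y_A^{(m)}|\le\mathbb E_A|y_B^{(m)}|+c\sum_{r=2}^m\theta^{j(r-1)}U_{m-r}(A).$$

Iterate down to level $K$, where the $m$th derivatives vanish. Summing a geometric series in $i$, we obtain

$$|y_A^{(m)}|\le c\sum_{r=2}^m\mathbb E_A\sum_{j\le i\le l<K}\theta^{i(r-1)}\rho_l\theta^{l(m-r)}\le cU_{m-1}(A).\qquad∎$$

## 3. Optimality

We now construct linear problems that are hard to smooth, and then compare them with Algorithm 2.1.

A *separated tree* is a finite rooted tree whose nodes $u$ carry centers $z_u\in V$ and radii $0<r_u\le D$, subject to three conditions:

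- the children of $u$ have radius $r_u/64$;
- their centers lie within distance $r_u$ of $z_u$;
- their centers are pairwise at least $r_u/4$ apart.

Let $\ell_u$ be the number of children of $u$. A branch runs from the root to a leaf, and sums along a branch omit the leaf. The *$(\alpha,\beta)$-size* of the tree is

$$\min_{\text{branches}}\ \sum_ur_u^\beta(\ln\ell_u)^{\beta/\alpha}.$$

The first lemma is a form of Talagrand's tree characterization [13, 15]. We include his greedy argument in the form needed here.

**Lemma 3.1** Let $1\le\beta\le\alpha$, and let $T$ be the supremum of the $(\alpha,\beta)$-sizes of separated trees. Then $\gamma_{\alpha,\beta}(V)^\beta\le cT$.

**Proof.** Assume $T<\infty$. Put $\eta=\beta/\alpha$ and $r_j=2^{-j}D$. Two points at distance $D$ show that $D^\beta\le cT$. Let $T_j(z)\in[0,T]$ be the supremum of the sizes of trees whose root has center $z$ and radius $r_j$.

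Starting from $V$, we construct partitions whose cells on level $j$ have diameter at most $r_j$. To split a cell of level $j$, choose a point $z_1$ in it that maximizes $T_{j+6}$ to within $r_j^\beta$. The first piece consists of the points of the cell within distance $r_j/4$ of $z_1$. Repeat on the remainder with $z_2,z_3,\dots$. By compactness the process stops.

Suppose that $v$ falls in piece number $\ell=\ell_j(v)$. Then $z_1,\dots,z_\ell$ can serve as the children of a root with center $v$ and radius $r_j$. Since $v$ was available when each of them was chosen,

$$T_j(v)\ge r_j^\beta(\ln\ell_j(v))^\eta+T_{j+6}(v)-r_j^\beta.$$

Summing over $j$ gives

$$\sum_jr_j^\beta\big(1+(\ln\ell_j(v))^\eta\big)\le cT. \tag{7}$$

Give the cell of level $j$ containing $v$ the cost $b_j(v)=\sum_{l<j}\log_2(4\ell_l(v)^2)$. The sum of $2^{-\text{cost}}$ over all cells is at most $\sum_j(\pi^2/24)^j<2$. Hence fewer than $2^{2^i}$ cells have cost at most $2^i-1$.

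Form $\mathcal A_i$ by grouping points according to the deepest such cell containing them. This sequence is admissible. If the deepest cell for $v$ has level $j$, then $\Delta(A_i(v))\le r_j$ and $2^i<1+b_{j+1}(v)$. Since $\eta\le1$,

$$\sum_i2^{i\eta}\Delta(A_i(v))^\beta\le c\sum_jr_j^\beta(1+b_{j+1}(v))^\eta\le c\sum_jr_j^\beta\sum_{l\le j}\big(1+(\ln\ell_l(v))^\eta\big).$$

Exchange the sums and apply (7). ∎

**Lemma 3.2** For every separated tree with more than one node there is $a\in\mathcal L$, with one coordinate for each node other than the root, that has the following properties.

(i) $F_a(x)\le0$ whenever $x\le0$.

(ii) On every branch, $F_a(x)\ge\frac1{16}\sum_ur_ux_{u^+}$, where $u^+$ is the successor of $u$.

(iii) If $X$ has independent, identically distributed, integrable coordinates and $e_\ell$ is the expected maximum of $\ell$ of them, then

$$\mathbb EF_a(X)\ge\frac1{16}\min_{\text{branches}}\sum_ur_ue_{\ell_u}.$$

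**Proof.** Define

$$a_u(v)=(8r_u-d(v,z_u))_+-(4r_u-d(v,z_u))_+.$$

These functions are nonnegative, so (i) holds. Let $K_u$ be the vector of the functions $a_w$ over the strict descendants $w$ of $u$, and let $H_u=(a_u,K_u)$. We show, from the leaves upward, that $K_u$ and $H_u$ are 1-Lipschitz for the norm $\|\cdot\|_1$ and that

$$\|H_u(v)\|_1\le(8r_u-d(v,z_u))_+. \tag{8}$$

For the children $w$ of $u$, the maps $H_w$ vanish outside disjoint open balls of radius $r_u/8$. If $v$ and $v'$ lie in the balls of different children $w$ and $w'$, then

$$\|K_u(v)-K_u(v')\|_1\le r_u/4-d(v,z_w)-d(v',z_{w'})\le d(v,v').$$

Otherwise at most one $H_w$ contributes. Thus $K_u$ is 1-Lipschitz. It has norm at most $r_u/8$ and vanishes when $d(v,z_u)\ge2r_u$. Hence $\|K_u(v)\|_1\le(4r_u-d(v,z_u))_+$, which proves (8).

The function $a_u$ is constant where $d(\cdot,z_u)\le4r_u$, and $K_u$ vanishes elsewhere. If $d(v,z_u)\le4r_u\le d(v',z_u)$, then

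$$\|H_u(v)-H_u(v')\|_1\le(4r_u-d(v,z_u))+(d(v',z_u)-4r_u)\le d(v,v').$$

So $H_u$ is 1-Lipschitz as well. Take $a=K_{\text{root}}$.

Let $z$ be the center of the leaf of a branch. For a non-root node $w$ on that branch, $d(z,z_w)\le2r_w$ and hence $a_w(z)=4r_w$. All other coordinates of $a(z)$ vanish, by the disjointness of the balls above. This proves (ii).

For (iii), descend from the root, always choosing the child with the largest coordinate. The event that the descent reaches $u$ is independent of the coordinates of the children of $u$. Taking expectations in (ii) completes the proof. ∎

The third lemma deforms a distribution on the negative axis into one with a long positive tail, at a cost that involves only the $k$th derivative. It explains the exponent $k/(k-1)$. The relation between such tails and the functionals $\gamma_{p,1}$ goes back to [14].

**Lemma 3.3** Let $k\ge2$ be an integer and $p=k/(k-1)$. There are probability densities $\pi_\lambda$, $0\le\lambda\le1$, with the following properties.

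(i) $\pi_0$ is uniform on $[-1,0]$.

(ii) The expected maximum of $\ell$ independent samples from $\pi_1$ is at least $c^{-1}(\ln\ell)^{1/p}-c$.

(iii) If $\varphi\in C^k(R)$ and $\varphi',\varphi^{(k)}$ are bounded, then for $0<\lambda\le1$,

$$\Big|\frac d{d\lambda}\int\varphi\,\pi_\lambda\Big|\le c\int|\varphi^{(k)}|\,\pi_\lambda.$$

**Proof.** Put $\chi(z)=e^{-z^p}$ for $z>0$ and $\chi(z)=0$ for $z<-1$. On $[-1,0]$ let $\chi$ be the polynomial of degree less than $k$ for which

$$\int_R z^l\chi(z)\,dz=0\qquad(0\le l<k).$$

It exists because the Gram matrix of the monomials is invertible. Choose $\epsilon>0$ with $\epsilon|\chi|\le1/2$, and for $\lambda>0$ set

$$\pi_\lambda(x)=1_{[-1,0]}(x)+\epsilon\chi(x/\lambda).$$

These are probability densities.

A sample from $\pi_1$ is at least $-1$, and it exceeds $y\ge0$ with probability at least $\epsilon e^{-(y+1)^p}$. For $y=\frac12(\ln\ell)^{1/p}$ and large $\ell$, this probability is at least $1/\ell$. This proves (ii).

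For (iii), note that

$$\int\varphi\,\pi_\lambda=\int_{-1}^0\varphi+\epsilon\lambda\int\varphi(\lambda z)\chi(z)\,dz. \tag{9}$$

The derivative in $\lambda$ is $\epsilon\int[\varphi(\lambda z)+\lambda z\varphi'(\lambda z)]\chi(z)\,dz$. By Taylor's formula, the bracket is a polynomial in $z$ of degree less than $k$, plus

$$\lambda^k\int_0^z\Big(\frac{(z-y)^{k-1}}{(k-1)!}+\frac{z(z-y)^{k-2}}{(k-2)!}\Big)\varphi^{(k)}(\lambda y)\,dy.$$

The polynomial contributes nothing. By Fubini's theorem, the derivative is bounded in absolute value by

$$\epsilon\lambda^k\int|\varphi^{(k)}(\lambda y)|\psi(y)\,dy,$$

where $\psi$ vanishes for $y<-1$, is bounded on $[-1,1]$, and for $y\ge1$ equals

$$\psi(y)=2\int_0^\infty(y+u)u^{k-2}e^{-(y+u)^p}du.$$

Since $(y+u)^p\ge y^p+y^{p-1}u$ and $(p-1)(k-1)=1$, for $y\ge1$ we have

$$\psi(y)\le ce^{-y^p}\big(y^{1-(p-1)(k-1)}+y^{-(p-1)k}\big)\le ce^{-y^p}.$$

Now $\pi_\lambda(\lambda y)$ is at least $1/2$ on $[-1,0]$ and equals $\epsilon e^{-y^p}$ for $y>0$. Hence $\epsilon\psi(y)\le c\pi_\lambda(\lambda y)$. The substitution $x=\lambda y$ gives (iii). ∎

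We can now prove the main theorem.

**Theorem 3.1** Let $(V,d)$ be a compact metric space with at least two points. Let $(\sigma,\gamma)$ be one of the following pairs:

(a) $(\sigma_{k,k},\gamma_{p,1})$, where $k\ge2$ is an integer and $p=k/(k-1)$;

(b) $(\sigma_{s,m},\gamma_{p,p})$, where $s>1$ is real, $m>s$ is an integer and $p=s/(s-1)$;

(c) $(\sigma_{an},\gamma_{1,1})$.

Then

$$c^{-1}\gamma(V)\le\sup_{a\in\mathcal L}\sigma(F_a)\le\sigma(M)\le c\,\gamma(V),$$

where $c$ depends only on $k$ in (a), only on $s,m$ in (b), and is absolute in (c). In particular, $M$ has a smoothing of the given kind if and only if $\gamma(V)<\infty$. For finite $V$, Algorithm 2.1 attains the upper bound.

**Proof.** The middle inequality is (3).

*Upper bounds.* Suppose that $\gamma=\gamma(V)$ is finite, and fix an admissible sequence whose value in Definition 2.2 is at most $2\gamma$. First let $W\subset V$ be finite. We run Algorithm 2.1 on the traces on $W$ of the partitions specified below, with the parameters of the original cells. The diameters of the cells containing a given point tend to zero, so the traces eventually consist of singletons.

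*Cases (a) and (c).* Use the partitions $\mathcal A_j$. For $A\in\mathcal A_j$ put

$$\rho_A=\Delta(A)+4^{-j}D,\qquad\mu_A=2^{-2^j}.$$

In case (a) take $\theta=2^{1/k}$. The error in Lemma 2.1 and the bound on the $k$th derivative in Lemma 2.2 are both at most

$$c\max_v\sum_j2^{j/p}\rho_j(v)\le c\gamma.$$

In case (c) take $\theta=1$. Lemma 2.1 gives $C\le c\max_v\sum_j2^j\rho_j(v)\le c\gamma$.

*Case (b).* Both $\sigma$ and $\gamma$ are homogeneous of degree one in $d$, so assume $D=1$. Let $i_j(v)$ be the first $i$ with $\Delta(A_i(v))\le2^{-j}$. For each $j$, the cells $A_{i_j(v)}(v)$ form a partition, and these partitions become successively finer. Use them with

$$\rho_j=2^{-j},\qquad\theta=2^{p-1},\qquad\mu_j(v)=2^{-2^{i_j(v)+1}}.$$

The weights on one level sum to at most $\sum_i2^{-2^i}<1$, and $\tau_j=2^{-jp}$. We have $i_{j+1}(v)\ge1$. If $i_{j+1}(v)=i+1$, then $2^{-j}<2\Delta(A_i(v))$. Therefore

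$$E\le\max_v\sum_j2^{-jp}\,2^{i_{j+1}(v)+1}\le c\max_v\sum_i2^i\Delta(A_i(v))^p\le c\gamma^p.$$

It remains to show that $L\le c$. Let $|h|_d\le1$ and $\lambda>0$, and let $K$ be the least nonnegative integer with $\theta^{-K}\le\lambda$. Then $2^{-K}\le\lambda^{s-1}$.

On level $\min(K,J)$, replace each function $u\mapsto S_B(f+uh)$ by its tangent at $u=0$. If $K\ge J$, nothing changes. Otherwise the slope of each replaced function varies by at most $2^{-K}$. On $[0,m\lambda]$ the output therefore changes by at most $m\lambda2^{-K}\le m\lambda^s$. By Lemma 2.2, the $m$th derivative of the modified output is bounded by

$$c\sum_{j<K}2^{-j}\theta^{j(m-1)}=c\sum_{j<K}\theta^{j(m-s)}\le c\lambda^{s-m}.$$

The last step uses $m>s$. Hence $|\delta^m_{\lambda h}S(f)|\le c\lambda^s$. This gives $L\le c$ and $E^{1-1/s}L^{1/s}\le c\gamma$.

For infinite $V$, take increasing finite subsets with dense union. The corresponding functions $S$ are pointwise bounded. Their pointwise limit along a free ultrafilter satisfies the same inequalities, with $M$ in place of $\max_W$. It is 1-Lipschitz in the maximum norm on real functions. In case (c), local boundedness and Montel's theorem show that it is holomorphic on finite dimensional sections.

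*Lower bounds.* Write $\sigma^*=\sup_a\sigma(F_a)$. In cases (a) and (b) we first check that

$$D\le c\sigma^*. \tag{10}$$

Take $a=d(\cdot,z)$, where $z$ belongs to a pair of points at distance $D$. Then $F_a(x)=Dx_+$. Its $m$th difference with step $\lambda>0$ at $(1-m)\lambda$ equals $D\lambda$. Every $(s,m)$-smoothing therefore satisfies $D\lambda\le2^mC+L\lambda^s$. The choice $\lambda=(C/L)^{1/s}$ proves (10).

Now fix a separated tree with more than one node, and let $a$ be given by Lemma 3.2. By Lemma 3.1, it suffices to bound the size of this tree.

*Case (a).* Let $S$ be a $(k,k)$-smoothing of $F_a$. After convolution with a smooth kernel of small support, we may assume that $S$ is smooth and has a bounded gradient. This keeps $L$ and increases $C$ arbitrarily little. By polarization,

$$|\nabla^kS(x)[z^1,\dots,z^k]|\le cL\qquad\text{when all }\|z^l\|_\infty\le1.$$

Let $z^1,\dots,z^{k-1}$ be independent vectors of independent random signs. Put $z_i^k=\mathrm{sgn}(\partial_i^kS(x))\prod_{l<k}z_i^l$. Averaging removes all mixed derivatives and leaves

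$$\sum_i|\partial_i^kS(x)|\le cL. \tag{11}$$

Let $X^\lambda$ have independent coordinates with density $\pi_\lambda$, and fix $\kappa>0$. By (9), the expectation of $S(\kappa\,\cdot)$ under $\pi_{\lambda_1}\otimes\dots\otimes\pi_{\lambda_n}$ is a $C^1$ function on $[0,1]^n$. The chain rule, Lemma 3.3(iii) and (11) give

$$\Big|\frac d{d\lambda}\mathbb ES(\kappa X^\lambda)\Big|\le c\kappa^k\,\mathbb E\sum_i|(\partial_i^kS)(\kappa X^\lambda)|\le cL\kappa^k.$$

Since $F_a(X^0)\le0$, integration yields $\kappa\,\mathbb EF_a(X^1)\le2C+cL\kappa^k$. Taking $\kappa=(C/L)^{1/k}$ and the infimum over $S$, we obtain $\mathbb EF_a(X^1)\le c\sigma^*$. By Lemma 3.2(iii), Lemma 3.3(ii) and (10), the $(p,1)$-size of the tree is at most $c(\sigma^*+D)\le c\sigma^*$.

*Case (b).* We use Lindeberg's replacement method (see [6]), but only along one random branch. Let $I$ be binomial with parameters $m$ and $1/2$. Let $\xi$ and $\zeta$ have the laws of $1-I$ conditioned on $I$ being even and odd, respectively. Then $\zeta\le0$, and $\xi=1$ with positive probability. For an $(s,m)$-smoothing $S$ of $F_a$,

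$$|\mathbb ES(x+\xi z)-\mathbb ES(x+\zeta z)|=2^{1-m}|\delta_z^mS(x+(1-m)z)|\le L\|z\|_\infty^s. \tag{12}$$

Fix an integer $b\ge2$, depending only on $m$, such that the expected maximum of $b$ independent copies of $\xi$ is at least $1/2$. For each node $u$ that is not a leaf, put

$$q_u=\lfloor\log_b\ell_u\rfloor,\qquad\lambda_u=\Big(\frac{r_u}{64bL}\Big)^{p-1}.$$

Attach to $u$ independent copies $\zeta_{u,i,l}$ of $\zeta$, for $1\le i\le q_u$ and $1\le l\le b$. Label $b^{q_u}$ children of $u$ by the words $(l_1,\dots,l_{q_u})$. Give such a child the coordinate $\lambda_u\sum_i\zeta_{u,i,l_i}$, and give the other children the coordinate $0$. This defines a random vector $X\le0$.

Now descend from the root. At the current node $u$, replace its $bq_u$ variables, one at a time, by fresh copies of $\xi$. Then move to the labelled child with the largest coordinate. Let $X'$ be the vector obtained on reaching a leaf.

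The descent to $u$ depends only on the new variables of its ancestors. Condition on these. By (12), the replacements at $u$ change the expectation of $S$ by at most $bq_uL\lambda_u^s$. The chosen child has expected coordinate at least $\lambda_uq_u/2$. Comparing $X$ with $X'$ and using Lemma 3.2(i) and (ii), we get

$$2C\ge\mathbb E\sum_uq_u\lambda_u\Big(\frac{r_u}{32}-bL\lambda_u^{s-1}\Big)=\frac{(64bL)^{1-p}}{64}\,\mathbb E\sum_uq_ur_u^p,$$

where the sums run along the random branch.

Now $CL^{p-1}=(C^{1-1/s}L^{1/s})^p$ and $\ln\ell_u\le(q_u+1)\ln b$. Hence the $(p,p)$-size of the tree is at most $c((\sigma^*)^p+D^p)$. By (10), this is at most $c(\sigma^*)^p$.

*Case (c).* Let $S$ be an analytic smoothing of $F_a$. Let $Z$ have independent coordinates $X_i\pm\mathrm i/2$, where $X_i$ has density $1/\cosh(\pi x)$ and the sign is fair and independent. This law is the harmonic measure of the strip $|\mathrm{Im}\,z|<1/2$ at $0$.

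The function $\mathrm{Re}\,S$ is harmonic in each coordinate and has at most linear growth. The Poisson formula, applied to one coordinate at a time, gives $\mathbb E\,\mathrm{Re}\,S(Z)=\mathrm{Re}\,S(0)$. Hence $\mathbb EF_a(X)\le2C$.

The $X_i$ are symmetric with exponential tails, so $e_\ell\ge c^{-1}\ln\ell$ for all $\ell\ge1$. By Lemma 3.2(iii), the $(1,1)$-size of the tree is at most $c\sigma^*$. ∎

## 4. Application to semi-infinite programming

We return to the setting of [17], where the index set is a box. After scaling, let $W$ be any set of $N\ge2$ points in $[0,1]^\nu$, with the maximum metric, and let $G_N(x)=\max_{v\in W}g(x,v)$.

In Algorithm 2.1, let $\mathcal P_j$ be the partition of $W$ by dyadic cubes of side $2^{-j}$. Take $\rho_j=2^{-j}$ and $\theta=1$, and give the children of each cell equal weights with sum $1$. Define

$$G(t,x)=tS(g(x,\cdot)/t)\quad(t>0),\qquad G(0,x)=G_N(x). \tag{13}$$

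Cells with one child merely copy a value. Once the tree is stored, evaluating (13) from the values of $g$ takes $O(N)$ operations, as for (2).

**Theorem 4.1** For every such $W$, the following hold.

(i) $0\le G_N(x)-G(t,x)\le(2\nu\ln2)\,t$.

(ii) $|\nabla^kS(f)[h,\dots,h]|\le k!\,|h|_d^k$ for all $k\ge2$.

(iii) Suppose that $g$ is $C^k$ in $x$. Suppose also that its $x$-derivatives of orders $1,\dots,k$ are bounded and Lipschitz in $v$, uniformly for $x$ in a set $\Omega$. Then

$$\|\nabla_x^kG(t,x)\|\le Kt^{1-k}\qquad(x\in\Omega,\ 0<t\le1),$$

where $K$ depends only on $k$ and those bounds.

(iv) If $W$ contains the vertices of the cube, then every $(k,k)$-smoothing of the maximum over $W$ has $C^{k-1}L\ge c^{-1}\nu^{k-1}$. Thus this single function $S$ is optimal at every integer order $k\ge2$, up to a factor depending only on $k$.

**Proof.** Each cell has at most $2^\nu$ children, so Lemma 2.1 gives (i).

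For (ii), let $|h|_d\le1$. Adding a constant to $h$ changes $S(f+\lambda h)$ by a linear function of $\lambda$, so we may assume $\max_W|h|\le1/2$. By Lemma 2.1, the function $\lambda\mapsto S(f+\lambda h)$ is holomorphic on the unit disc, and its imaginary part is bounded by $1/2$. Each Taylor coefficient of positive order is at most twice this bound in modulus. This proves (ii).

Part (iii) follows from the chain rule, from (ii) with polarization, and from $|\nabla S(f)[h]|\le\max_W|h|$.

For (iv), let $i=0$ or $2^i<\nu$. Some cell of any admissible partition $\mathcal A_i$ then contains two vertices and has diameter $1$. Hence $\gamma_{p,\beta}(W)\ge(\nu/2)^{1/p}$ for every $\beta\ge1$, and Theorem 3.1 applies. ∎

In particular, for continuously differentiable $g$, (13) is a regular smoothing function in the sense of [17], with a constant independent of the grid. It can replace (2) in the smoothed KKT system.

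We next evaluate the constants of Theorem 3.1 on three index sets. Here $\beta\in\{1,p\}$, and $\asymp$ means equality up to factors depending only on $p$.

**Example 1.** Let $V$ consist of $N$ points at mutual distance $1$. An admissible sequence can separate all points exactly when $i\ge1$ and $2^{2^i}\ge N$. Hence $\gamma_{p,\beta}\asymp(\ln N)^{1/p}$, which recovers the factor $(\ln N)^{k-1}$ for the $k$th derivative.

**Example 2.** Let $V=[0,1]^\nu$ with the maximum metric. For $i\ge1$, use cubes of side $2^{-\lfloor2^i/\nu\rfloor}$. Together with the vertex argument above, this gives $\gamma_{p,\beta}\asymp\nu^{1/p}$. So the dimension of the box takes the place of $\ln N$, even without a grid.

**Example 3.** Let $V=[0,1]$ and $d(v,v')=\omega(|v-v'|)$, where $\omega$ is continuous, increasing and concave, with $\omega(0)=0$. Then $\gamma_{p,\beta}$ is finite if and only if

$$\sum_i\big(2^{i/p}\,\omega(2^{-2^i})\big)^\beta<\infty.$$

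Partitions into equal intervals prove sufficiency. For necessity, the cells of $\mathcal A_i$ with Euclidean diameter below $2^{-2^{i+1}}$ are covered by intervals of total length at most $1/2$. Outside these intervals, $\Delta(A_i(v))\ge\omega(2^{-2^{i+1}})$. Sum these lower bounds, with the weights of Definition 2.2, and integrate over $v$.

Table 1 lists the outcome. In its last column, $\omega(r)=(\ln\frac1r)^{-\kappa_1}(\ln\ln\frac1r)^{-\kappa_2}$ near $0$, with $\kappa_1>0$.

Table 1. Orders of the smoothing constants, and conditions for existence

| Smoothness | $\sigma(M)$ | Example 1 | Example 2 | Exists in Example 3 exactly when |
|---|---|---|---|---|
| Hölder–Zygmund, order $s$ | $\gamma_{p,p}$ | $(\ln N)^{1-1/s}$ | $\nu^{1-1/s}$ | $\kappa_1>1-\frac1s$, or $\kappa_1=1-\frac1s$ and $\kappa_2>1-\frac1s$ |
| Bounded $k$th derivative | $\gamma_{p,1}$ | $(\ln N)^{1-1/k}$ | $\nu^{1-1/k}$ | $\kappa_1>1-\frac1k$, or $\kappa_1=1-\frac1k$ and $\kappa_2>1$ |
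| Analytic | $\gamma_{1,1}$ | $\ln N$ | $\nu$ | $\kappa_1>1$, or $\kappa_1=1$ and $\kappa_2>1$ |

Every increase of the order thus excludes some index sets. For $\kappa_1=2/3$ and $\kappa_2=1$, there is a smoothing in the Zygmund class of order three, but none with a bounded third derivative.

## 5. Final remarks

We have determined how smoothly the maximum over a compact metric index set can be approximated, at every order $s>1$ and in the analytic class. The same nested recursion is optimal in all cases, with partitions and temperatures adapted to the order.

The constants are determined only up to factors depending on the orders. The lower bounds concern either smoothing applied to the values of $g$, or arbitrary smoothing with the maximum norm on $x$ and no restriction on $n$. With the Euclidean norm on $x$, better second order constants are possible [12]. We have not tested numerically how (13) affects the spectral projected gradient method of [17].

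## References

[1] A. R. Asadi and E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. J Mach Learn Res 2020; 21.

[2] A. Beck and M. Teboulle. Smoothing and first order methods: a unified framework. SIAM J Optim 2012; 22: 557-580.

[3] V. Bentkus. Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. Lith Math J 1990; 30: 223-230.

[4] B. Bullins and R. Peng. Higher-order accelerated methods for faster non-smooth optimization. arXiv:1906.01621, 2019.

[5] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. Conference on Learning Theory, 2017; arXiv:1702.08211.

[6] S. Chatterjee. A generalization of the Lindeberg principle. Ann Probab 2006; 34: 2061-2076.

[7] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

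[8] M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, Berlin, 1991.

[9] D. McFadden. Modelling the choice of residential location. In: Spatial Interaction Theory and Planning Models. North-Holland, Amsterdam, 1978.

[10] Yu. Nesterov. Smooth minimization of non-smooth functions. Math Program 2005; 103: 127-152.

[11] T. Samakhoana and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.

[12] T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.

[13] M. Talagrand. A simple proof of the majorizing measure theorem. Geom Funct Anal 1992; 2: 118-125.

[14] M. Talagrand. The supremum of some canonical processes. Amer J Math 1994; 116: 283-325.

[15] M. Talagrand. Upper and Lower Bounds for Stochastic Processes. Springer, Heidelberg, 2014.

[16] Q. Xu and R. Jiang. Soft separation for adaptive robust optimization. arXiv:2609.36275, 2026.

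[17] Z. Yu, C. Liu and Y. Kong. A smoothing perturbed spectral projected gradient method for constrained semismooth equation with application. Adv Model Optim 2012; 14(3).
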